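# A Sharp Smoothness Threshold for Generic LICQ on the Feasible Set in Time-Invariant Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local analyses of trajectory optimization methods commonly assume the Linear Independence Constraint Qualification (LICQ), justified by Sard's theorem. However, that argument perturbs each stage independently, whereas a time-invariant problem uses the same dynamics and constraints at every stage. We give two examples in which LICQ fails at the global optimum and is not restored by small time-invariant shifts of the data or, respectively, small deformations of the obstacles. We then determine the smoothness needed for richer time-invariant perturbations to work. Consider $m$ inputs, horizon $T$, and $C^{1,\alpha}$ data. If $\alpha>(mT-1)/(mT+1)$, almost every polynomial perturbation of degree at most $2T-1$ yields LICQ at every feasible trajectory from a given initial state. Below this threshold, we construct a problem for which LICQ fails at some feasible trajectory under every sufficiently small $C^2$ perturbation. In particular, for a given initial state, generic $C^2$ data satisfy LICQ for all horizons simultaneously. Trajectories that revisit a state-input pair are handled by a weighted summation of multipliers based on the Magnus expansion.**

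## I. Introduction

Trajectory optimization problems are often solved by Sequential Quadratic Programming (SQP). Wu, Fisher and Smith [1] study a variant based on trajectory sensitivities, for time-invariant $C^2$ dynamics and constraints. Following Robinson [2], their local analysis assumes LICQ, strict complementarity and second-order sufficiency. They justify LICQ by observing that Sard's theorem makes it hold almost always. In this paper we determine in what sense this is true, and how far the smoothness assumption can be lowered.

Classical genericity theorems perturb each constraint separately, through its right-hand side [3] or as a function [4]. For trajectory optimization, this produces time-varying problems, and says nothing about the negligible subset of time-invariant ones. Sard's theorem also requires a number of derivatives that grows with the horizon.

Structured genericity results are available for power flow [5], abs-smooth programs [6] and bilevel programs [7]. They rely on perturbations that move the relevant constraint values independently. This is impossible when a trajectory visits a state-input pair twice, because a time-invariant perturbation acts identically on both visits. For semialgebraic inequalities, a common shift generically gives the weaker Mangasarian–Fromovitz condition [8]. Generic properties of singular trajectories are known for continuous-time control-affine systems [9]. We are not aware of an earlier theorem giving LICQ for generic time-invariant discrete-time problems.

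Our main step transfers a linear dependency along a trajectory to the set of distinct points that it visits. Simply adding the multipliers of repeated visits can give zero. We instead weight them by coefficients of the Magnus expansion of a free group [10], [11]. The underlying principle, that injectivity over the group ring of a free group can be tested in the trivial representation, is known in group theory [12]. We combine it with polynomial perturbations as in [13], and with a covering argument in the style of Bulinskaya's lemma [14]. Our lower bound is in the tradition of Whitney's example [15], but must survive all small $C^2$ perturbations.

The contributions are as follows:

(i) We show that neither constant shifts nor obstacle deformations make LICQ generic, even at global minimizers (Propositions 2 and 3).

(ii) We prove generic LICQ on the feasible set for $C^{1,\alpha}$ data with $\alpha>(mT-1)/(mT+1)$, and for all horizons at once for $C^2$ data (Theorem 4 and Corollary 5).

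(iii) For smooth dynamics and analytic constraints that are regular at each single stage, we show that perturbing the dynamics alone suffices (Theorem 6).

(iv) We prove that the threshold in (ii) cannot be lowered (Theorem 9).

## II. Preliminaries

As in [1], consider

$$
\begin{aligned}
\min_{\mathbf x,\mathbf u}\quad & J=\tfrac12\|\mathbf x-\mathbf x_r\|_Q^2+\tfrac12\|\mathbf u-\mathbf u_r\|_R^2\\
\text{s.t.}\quad & x^{k+1}=g(x^k,u^k),\quad h(x^k,u^k)\le 0,\quad k=0,\dots,T-1.
\end{aligned}\tag{1}
$$

Here $x^0\in\mathbb R^n$ is given, $\mathbf x=(x^1,\dots,x^T)$, $\mathbf u=(u^0,\dots,u^{T-1})\in\mathbb R^{mT}$, and $Q,R$ are positive definite. The function $h$ has $p$ components, and $n,m,p\ge1$. We write $z^k=(x^k,u^k)$ and $f=(g,h):\mathbb R^{n+m}\to\mathbb R^{n+p}$.

### A. Constraint Qualification

Eliminating the states turns the inequalities into $H(\mathbf u)\le0$. LICQ, which is Assumption 1 of [1], holds at a feasible trajectory exactly when the active rows of $dH/d\mathbf u$ are linearly independent.

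A *dependency* consists of vectors $\mu^0,\dots,\mu^{T-1}\in\mathbb R^p$, not all zero, and $\lambda^0,\dots,\lambda^T\in\mathbb R^n$, such that

$$
Df(z^k)^\intercal\begin{bmatrix}\lambda^{k+1}\\ \mu^k\end{bmatrix}=\begin{bmatrix}\lambda^k\\0\end{bmatrix},\qquad \lambda^T=0, \tag{2}
$$

and $\mu_i^kh_i(z^k)=0$ for all $i$ and $k$. The upper block of (2) is the adjoint recursion. By the chain rule, the lower block says that the gradient of $\sum_k(\mu^k)^\intercal h(z^k)$ with respect to $\mathbf u$ vanishes. Hence LICQ fails if and only if a dependency exists.

### B. Notation

For $0<\alpha\le1$, the class $C^{1,\alpha}$ consists of maps with locally $\alpha$-Hölder derivative. The space $C^r$ carries the topology of uniform convergence of derivatives up to order $r$ on compact sets. "Almost every" refers to Lebesgue measure.

Polynomials of degree at most $T-1$ take arbitrary values at any $T$ distinct points. Those of degree at most $2T-1$ take arbitrary values and gradients there. To see the latter, multiply $\prod_{e'\ne e}\|z-e'\|^2$ by an affine function for each point $e$, and add the results.

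## III. Method

### A. Graph Reformulation

Associate a directed multigraph with a trajectory. Its vertices are the distinct states among $x^0,\dots,x^T$. Its edge set $E$ consists of the distinct points among $z^0,\dots,z^{T-1}$. The edge $e=(x_e,u_e)$ has tail $x_e$ and head $g(e)$.

A *stress* is a family $\nu_e=(\Lambda_e,M_e)\in\mathbb R^n\times\mathbb R^p$, $e\in E$, such that $M_{e,i}h_i(e)=0$ for all $i,e$, and

$$
\partial_uf(e)^\intercal\nu_e=0\quad\text{for all }e\in E, \tag{3}
$$

$$
\sum_{e:\,x_e=v}\partial_xf(e)^\intercal\nu_e=\sum_{e:\,g(e)=v}\Lambda_e\quad\text{for all vertices }v\ne x^0. \tag{4}
$$

A stress is thus a linear relation among the constraint gradients when each distinct point is counted only once.

### B. Folding the Multipliers

**Lemma 1.** *Let $f\in C^1$. If a trajectory has a dependency, then its graph has a nonzero stress. If $\lambda^k\neq0$ for some $k\ge1$, the stress can be chosen with $\Lambda\ne0$. If $\lambda^0=0$, it can be chosen to satisfy (4) at $x^0$ as well.*

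*Proof.* For a word $w=e_1\cdots e_r$ in the alphabet $E$, let $c_w(k)$ be the number of tuples $0\le k_1<\dots<k_r<k$ with $z^{k_j}=e_j$ for all $j$. For the empty word, set $c_w\equiv1$. If $w=w'e'$ has last letter $e'$, then

$$
c_w(k+1)-c_w(k)=c_{w'}(k)\,\mathbf 1[z^k=e']. \tag{5}
$$

Define

$$
\nu^w_e=(\Lambda^w_e,M^w_e)=\sum_{k:\,z^k=e}c_w(k)\,(\lambda^{k+1},\mu^k).
$$

Every $\nu^w$ satisfies complementarity and (3).

Fix a vertex $v$, and suppose that $v\ne x^0$ or $\lambda^0=0$. By (2), the left side of (4) equals

$$
\sum_{k<T:\,x^k=v}c_w(k)\lambda^k=\sum_{k<T:\,g(z^k)=v}c_w(k+1)\lambda^{k+1}.
$$

The right side of (4) is the last sum with $c_w(k)$ in place of $c_w(k+1)$. The two sides agree for the empty word. For $w=w'e'$, (5) shows that their difference is $\mathbf 1[g(e')=v]\,\Lambda^{w'}_{e'}$. Therefore $\nu^w$ is a stress whenever $w$ is empty or $\Lambda^{w'}=0$.

Suppose some $\lambda^{k+1}$ is nonzero. Take the last such $k$, and let $w=z^0\cdots z^{k-1}$. Then $c_w$ vanishes before time $k$ and $c_w(k)=1$, so $\Lambda^w_{z^k}=\lambda^{k+1}\ne0$. Hence words with $\Lambda^w\ne0$ exist, and a shortest one gives the required stress.

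Otherwise $\Lambda^w=0$ for all $w$, so every $\nu^w$ is a stress. Take the last $k$ with $\mu^k\neq0$. The word $w=z^0\cdots z^{k-1}$ then gives $M^w_{z^k}=\mu^k\ne0$. □

## IV. Examples

We first show that two natural classes of perturbations do not make LICQ generic.

### A. Constant Shifts

A direct time-invariant use of Sard's theorem would add constants to $g$ and $h$. Let $n=m=1$, $T=4$, and

$$
g(x,u)=-x+u+c,\qquad h(x,u)=(x-b_1,\ u-b_2).
$$

The nominal data are $c=0$, $b=(1,0)$, $x^0=-2$, $Q=R=I$, $\mathbf x_r=(2,-1,1,-2)$ and $\mathbf u_r=(-1,1,1,-1)$.

**Proposition 2.** *For all $(c,b,x^0,Q,R,\mathbf x_r,\mathbf u_r)$ near the nominal data, LICQ fails at the unique minimizer.*

*Proof.* Minimize $J$ subject to the dynamics and the three independent equalities $x^1=b_1$, $u^1=b_2$, $u^2=b_2$. For the nominal data, the solution is $\mathbf u=(-1,0,0,-1)$, $\mathbf x=(1,-1,1,-2)$, and the three multipliers equal $1$.

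For nearby data these multipliers remain positive. The remaining inequalities, except $x^3\le b_1$, remain strict. The identity $x^3=x^1-u^1+u^2$ holds for every $c$, and gives $x^3=b_1$. The solution is therefore a KKT point of the strictly convex problem (1), so it is the unique minimizer. The same identity shows that the four active gradients are dependent. □

### B. A Vehicle with Collision Avoidance

Consider a unicycle with position $q\in\mathbb R^2$, heading $\theta$ and input $(v,\omega)$:

$$
q^{k+1}=q^k+v^k(\cos\theta^k,\sin\theta^k),\qquad \theta^{k+1}=\theta^k+\omega^k .
$$

Two overlapping circular obstacles give the constraints

$$
h_\pm(q)=2(q_1\pm q_2)-\|q\|^2\le0 .
$$

Let $T=4$, $q^0=(-2,0)$, $\theta^0=0$ and $Q=R=I$. Let $\bar{\mathbf u}$ have speeds $(1,1,0,-1)$ and zero turning rates, so that $q^2=q^3=0$. The reference is this trajectory, except that the reference positions at times $2$ and $3$ are $(1/2,0)$.

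**Proposition 3.** *For all obstacle functions $\tilde h_\pm(q)$ in a $C^1$ neighborhood of $h_\pm$, and all nearby initial states, weights and references, LICQ fails at every global minimizer.*

*Proof.* Adding the nominal constraints gives $q_1\le\|q\|^2/2$. Hence $\|q-(1/2,0)\|^2\ge1/4$ for feasible $q$, and $\bar{\mathbf u}$ is the unique nominal global minimizer.

Let the perturbation tend to zero. The obstacle boundaries cross at a point $c\to0$. For $\mathbf u$ near $\bar{\mathbf u}$, put $\eta=\|q^2-c\|+\|q^3-c\|$. The nominal Jacobian of $q^2$ with respect to $(v^1,\omega^0)$ is the identity, and $|v^2|\le\eta$. Changing $(v^1,\omega^0)$ by $O(\eta)$ and setting $v^2=0$ therefore gives a feasible input $\mathbf u'$ with $q^2=q^3=c$.

In particular, there are feasible inputs tending to $\bar{\mathbf u}$. By coercivity and nominal uniqueness, global minimizers exist and tend to $\bar{\mathbf u}$. Let $\mathbf u$ be one of them.

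The obstacle gradients near $c$ are close to $2(1,\pm1)$. Thus feasible positions near $c$ satisfy $(q-c)_1\le-\|q-c\|/2$. The partial derivatives of $J(\mathbf x,\mathbf u)$ with respect to $q_1^2$ and $q_1^3$ tend to $-1/2$, and all others tend to zero. Passing from $\mathbf u$ to $\mathbf u'$ therefore changes the cost by at most $(-1/4+o(1))\eta$. Optimality forces $\eta=0$.

Consequently $v^2=0$, and four constraints are active. Their gradients lie in the span of the gradients of $q^2_1$, $q^2_2$ and $v^2$, so they are dependent. □

## V. Genericity Analysis

**Theorem 4.** *Fix $x^0$ and $T$, and let $f\in C^{1,\alpha}$ with*

$$
\frac{mT-1}{mT+1}<\alpha\le 1. \tag{6}
$$

*For almost every polynomial map $P:\mathbb R^{n+m}\to\mathbb R^{n+p}$ of degree at most $2T-1$, problem (1) with data $f+P$ satisfies LICQ at every feasible trajectory.*

*Proof.* Write $f+P=(g_P,h_P)$, and suppose LICQ fails at some feasible trajectory. Lemma 1 gives a nonzero stress.

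*Step 1: a reduced system.* Let $S$ be a connected component, ignoring orientation, of the edges with $\nu_e\ne0$. The restriction of $\nu$ to $S$ is again a stress. Let $V$ be the vertex set of $S$, and let $a$ be the number of pairs $(e,i)$ with $e\in S$ and $h_{P,i}(e)=0$.

Regard the states in $V\setminus\{x^0\}$ and the inputs of the edges in $S$ as unknowns. They satisfy the dynamics and active constraints on $S$. The numbers of unknowns and equations are

$$
n_S=n|V\setminus\{x^0\}|+m|S|,\qquad q_S=n|S|+a.
$$

Put $\iota=n_S-q_S$.

Let $\Gamma$ be a shortest directed path from $x^0$ to $V$, of length $\ell\ge0$. It meets $V$ only at its last vertex, so $|S|+\ell\le T$. If $0<m\ell<n$, add to the system the $n\ell$ dynamics equations of $\Gamma$ and its $n(\ell-1)+m\ell$ new unknowns, and set $j=n-m\ell$. Otherwise add nothing and set $j=0$.

Write the resulting system as $\Phi_P(y)=0$, with $n_y$ unknowns and $q$ equations. Then $q-n_y=j-\iota$. Extend $\nu$ by zero to any added equations and normalize it. Equations (3) and (4) give

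$$
\Phi_P(y)=0,\qquad \nabla_y(\nu^\intercal\Phi_P)(y)=0,\qquad\|\nu\|=1. \tag{7}
$$

*Step 2: counting.* We claim that

$$
\iota-j\le mT-1. \tag{8}
$$

Since $j\ge n-m\ell$ when $\ell\ge1$, and $x^0\in V$ when $\ell=0$, in all cases

$$
\iota-j\le n(|V|-1-|S|)+m(|S|+\ell)-a.
$$

Connectedness gives $|V|-1\le|S|$. Thus (8) can fail only if $S$ is a tree, $|S|+\ell=T$ and $a=0$. In that case $S\cup\Gamma$ is a tree with $T$ edges, so all $T+1$ states are distinct and $z^{T-1}\in S$. Equation (4) at $x^T$ gives $\Lambda_{z^{T-1}}=0$, and $a=0$ gives $M_{z^{T-1}}=0$. This contradicts the definition of $S$, and proves (8).

*Step 3: surjectivity.* There are finitely many combinatorial types of reduced systems, so fix one. Let $\sigma$ be the number of vertices in $V\setminus\{x^0\}$ that are not tails of edges in $S$. At each of them, (4) says that the incoming $\Lambda_e$ sum to zero. These are $n\sigma$ independent linear conditions, and they do not involve $P$ or $y$. Hence $\nu$ lies in a fixed sphere $\Sigma$ of dimension $q_S-n\sigma-1$.

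Let $y'$ collect the other $n_S-n\sigma$ unknowns of $S$, namely its inputs and its tails other than $x^0$. Let $\mathcal U\subset\mathbb R^{n_y}\times\Sigma$ be the open set on which the edge points are distinct and $\nu_e\neq0$ for all $e\in S$. For $(y,\nu)\in\mathcal U$, the affine map

$$
P\mapsto\big(\Phi_P(y),\ \nabla_{y'}(\nu^\intercal\Phi_P)(y)\big) \tag{9}
$$

is surjective. Indeed, the values $P(e)$ and the derivatives $DP(e)$ can be prescribed independently. Since $\nu_e\ne0$, the vectors $DP(e)^\intercal\nu_e$, $e\in S$, are then arbitrary.

Fix a compact set $K\subset\mathcal U$ and a bounded ball $B$ of polynomials. Surjectivity is uniform on $K$. Thus the set of $P\in B$ that (9) sends into a measurable set $W$ has measure at most $C\operatorname{vol}(W)$, with $C$ independent of $(y,\nu)\in K$.

*Step 4: covering.* Cover $K$ by $O(\delta^{-n_y-\alpha\dim\Sigma})$ cells of diameter at most $\delta$ in $y$ and $\delta^\alpha$ in $\nu$. Choose a point $(\bar y,\bar\nu)\in K$ in each cell.

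Suppose (7) has a solution $(y,\nu)$ in a given cell, for some $P\in B$. Then $\nabla(\bar\nu^\intercal\Phi_P)=O(\delta^\alpha)$ on the segment from $y$ to $\bar y$. Consequently, with uniform constants,

$$
\Phi_P(\bar y)=O(\delta),\quad \bar\nu^\intercal\Phi_P(\bar y)=O(\delta^{1+\alpha}),\quad \nabla_{y'}(\bar\nu^\intercal\Phi_P)(\bar y)=O(\delta^\alpha).
$$

By Step 3, such $P$ lie in a set of measure $O(\delta^{q+\alpha+\alpha(n_S-n\sigma)})$.

Sum over the cells. The set of $P\in B$ for which (7) has a solution in $K$ has outer measure $O(\delta^\gamma)$, where

$$
\begin{aligned}
\gamma&=q+\alpha+\alpha(n_S-n\sigma)-n_y-\alpha(q_S-n\sigma-1)\\
&=j+1+\alpha-(1-\alpha)(\iota+1)\\
&\ge1+\alpha-(1-\alpha)mT .
\end{aligned}
$$

The inequality uses $j\ge0$ and (8). By (6), $\gamma>0$, so letting $\delta\to0$ shows that this set is null. Countably many choices of $K$ and $B$ complete the proof. □

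For $C^2$ data we may take $\alpha=1$, and then (6) holds for every $T$. To treat all horizons at once, fix any $\varepsilon>0$ and define the random entire map

$$
P(z)=\sum_{\beta}\xi_\beta\frac{z^\beta}{\beta!}. \tag{10}
$$

The sum is over multi-indices, and the $\xi_\beta$ are independent and uniform on $[-\varepsilon,\varepsilon]^{n+p}$.

**Corollary 5.** *Let $f\in C^2$ and fix $x^0$. With probability one, the data $f+P$ have the following properties for every horizon.*

*(a) LICQ holds at every feasible trajectory from $x^0$.*

*(b) For every $Q,R,\mathbf x_r$ and almost every $\mathbf u_r$, every local minimizer of (1) also satisfies strict complementarity and the second-order sufficient condition.*

*(c) At every feasible trajectory from any initial state, the active rows of $dH/d\mathbf u$ have rank deficiency at most $n$.*

*Moreover, for $2\le r\le\infty$, the data satisfying (a) for every horizon form a dense $G_\delta$ subset of $C^r$.*

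*Proof.* For fixed integers $T$ and $L$, consider the data for which LICQ fails at a feasible input with $\|\mathbf u\|\le L$. This set is closed in $C^1$, as follows by normalizing $\mu$ and passing to the limit in (2). Its complement is dense in $C^r$ by Theorem 4, so Baire's theorem gives the last assertion. For (a), condition on the coefficients in (10) of degree at least $2T$, and apply Theorem 4 and Fubini's theorem.

For (b), the reduced objective is $J_0(\mathbf u)-(R\mathbf u_r)^\intercal\mathbf u$ up to a constant, with $J_0$ independent of $\mathbf u_r$. For an index set $A$, let $\mathcal M_A$ be the manifold on which $H_A=0$ and $DH_A$ has full row rank. The map

$$
(\mathbf u,\mu)\mapsto\nabla J_0(\mathbf u)+DH_A(\mathbf u)^\intercal\mu
$$

is $C^1$ from the $mT$-dimensional manifold $\mathcal M_A\times\mathbb R^{|A|}$ to $\mathbb R^{mT}$. Its critical values form a null set by Sard's theorem. The images of the hypersurfaces $\mu_i=0$ are also null.

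Suppose $R\mathbf u_r$ avoids these sets for all $A$. By (a), every local minimizer is a KKT point. Its active multipliers are nonzero, and its Lagrangian Hessian is nonsingular on the tangent space of the active constraints. That restriction is positive semidefinite, hence positive definite. This is the standard argument of [3].

For (c), a deficiency greater than $n$ gives a dependency with $\lambda^0=0$. By Lemma 1, there is a nonzero stress satisfying (4) at every vertex. Repeat Steps 1, 3 and 4 of Theorem 4 with all states in $V$ unknown and without $\Gamma$. Now $j=0$ and $\alpha=1$, so $\gamma=2$ regardless of $\iota$. Conditioning as in (a) finishes the proof. □

Parts (a) and (b) establish the three regularity hypotheses of [1, Lemma 1] generically within the time-invariant $C^2$ class. The bound in (c) cannot be lowered. If $h$ is $C^1$-close to the identity on $\mathbb R^{n+m}$, it has a zero $z^0$. For $T=1$, this point has $n+m$ active constraints and only $m$ inputs.

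The next result leaves constraints such as boxes and ellipses unchanged.

**Theorem 6.** *Fix $x^0$ and $T$. Let $g\in C^\infty$ and let $h$ be real analytic. Suppose that the active gradients $\nabla h_i(z)$ are independent whenever $h(z)\le0$, and that the active gradients $\nabla_uh_i(x^0,u)$ are independent whenever $h(x^0,u)\le0$. Then, for almost every polynomial map $P:\mathbb R^{n+m}\to\mathbb R^n$ of degree at most $T-1$, the data $(g+P,h)$ satisfy LICQ at every feasible trajectory.*

*Proof.* Fix the combinatorial type of the whole graph and its active sets. Let $y$ collect all inputs and all states other than $x^0$. Let $Y$ be the set of $y$ for which the edge points are distinct and the designated constraints vanish. This is a real-analytic subset of an open set, so it is a countable union of analytic submanifolds $Y_s$ [16].

By interpolation of values, the map

$$
(y,P)\mapsto\big(g(e)+P(e)-\operatorname{head}(e)\big)_{e\in E},\qquad y\in Y_s,
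$$

is a submersion. The parametric transversality theorem [17, Theorem 6.35] implies that, for almost every $P$, zero is a regular value of the resulting map on every $Y_s$.

For such a $P$, consider a stress. The active constraints vanish identically on $Y_s$, so $\Lambda$ annihilates the derivative of this map along $Y_s$. Hence $\Lambda=0$.

By Lemma 1, any dependency must have $\lambda^1=\dots=\lambda^T=0$. Then (2) gives $Dh(z^k)^\intercal\mu^k=0$ for $k\ge1$, and $\partial_uh(z^0)^\intercal\mu^0=0$. The hypotheses force $\mu=0$, a contradiction. □

**Remark 7.** For affine data, the degree need not grow with $T$. Let $g=t(Ax+Bu)+c$ and $h=Cx+Du-b$, with $t\neq0$. Multiplying $\lambda^k$ and $\mu^k$ by $t^{-k}$ maps the solutions of (2) for $t=1$ bijectively to those for $t$. For each horizon and each possible nonempty support of $\mu$, fix one solution for $t=1$. If the constraints in its support are active, pairing (2) with $z^k$ and summing gives

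$$
\Big(\sum_kt^{-k}\mu^k\Big)^\intercal b=(\lambda^0)^\intercal x^0+\sum_{k\ge1}t^{-k}(\lambda^k)^\intercal c .
$$

The coefficient of $b$ vanishes for only finitely many $t$. Thus, for all but countably many $t$ and almost every $b$, LICQ holds at all feasible trajectories from $x^0$, for every horizon.

## VI. Lower Bound Analysis

We now show that the threshold in (6) cannot be lowered. The construction uses Weierstrass series with interleaved frequencies, so that the input coordinates take turns refining a critical value.

**Lemma 8.** *Let $N\ge2$ and $0<\alpha<(N-1)/(N+1)$. There exist functions $\varphi_1,\dots,\varphi_N\in C^{1,\alpha}(\mathbb R)$ bounded by $1/(8N)$, and constants $|c|\le1/8$ and $\eta>0$, with the following property. Let $\Psi(\mathbf u,y)$ be $C^2$ on $[-1,1]^N\times[-\frac1{8N},\frac1{8N}]^N$. Suppose that $\Psi-\sum_iy_i$ and its partial derivatives up to order two are bounded by $\eta$. Then*

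$$
F(\mathbf u)=\Psi\big(\mathbf u,\varphi_1(u_1),\dots,\varphi_N(u_N)\big)
$$

*has a critical point in $(-1,1)^N$ with value $c$.*

*Proof.* The hypothesis on $\alpha$ allows us to choose $\beta$ with $1+\alpha<\beta<N(1-\alpha)$. Throughout, $\theta>0$ is sufficiently small in terms of $N,\alpha,\beta$. Put $\delta_j=\theta^j$ and $r_j=\delta_j^{1+\alpha}$ for $j\ge1$. Let $i(j)\in\{1,\dots,N\}$ be congruent to $j$ modulo $N$. Define

$$
\varphi_i(t)=-\sum_{j:\,i(j)=i}r_j\cos(t/\delta_j),\qquad c=-\sum_{j<N}r_j,\qquad\eta=r_N/10 .
$$

The stated size bounds hold for small $\theta$. The derivative of $\varphi_i$ is $\alpha$-Hölder, because $\sum_j\delta_j^\alpha\min\{2,|s|/\delta_j\}=O(|s|^\alpha)$.

Define $F_j$ as $F$, keeping only the terms of index at most $j$. Since $1/2\le\partial\Psi/\partial y_i\le2$,

$$
F_j-F_{j-1}=-a_j(\mathbf u)\,r_j\cos(u_{i(j)}/\delta_j),\qquad a_j(\mathbf u)\in[\tfrac12,2]. \tag{11}
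$$

We also have $2\sum_{j>l}r_j\le r_l/10$ for every $l$.

*Step 1: nested boxes.* We construct intervals $I_l=[t_l-\pi\delta_l,t_l+\pi\delta_l]$ with $t_l\in2\pi\delta_l\mathbb Z$, and nested boxes $B_j$. For $j\ge N$ and $j-N<l\le j$, the side of $B_j$ in coordinate $i(l)$ is $I_l$. We maintain

$$
F_{j-1}\ge c-r_j/10\ \text{ on }B_j\quad(j\ge1),\qquad \min_{B_j}F_j\le c\quad(j\ge N). \tag{12}
$$

Start with $t_1=\dots=t_N=0$ and $B_1=\dots=B_N=\prod_{l\le N}I_l$. Then $F_{j-1}\ge c-\eta$ for $j\le N$, and $F_N(0)\le c-r_N+\eta$. So (12) holds up to $j=N$.

*Step 2: finding the level $c$.* Suppose $B_j$ has been constructed, with $j\ge N$. Put $l=j+1-N$ and $i=i(l)=i(j+1)$. For $t\in I_l$, define the continuous function

$$
\rho(t)=\min\{F_j(\mathbf u):\mathbf u\in B_j,\ u_i=t\}.
$$

By (11) and (12), $\rho\ge c-3r_j$ and $\min\rho\le c$.

If $|t-t_l|\ge2\pi\delta_l/3$, then $\cos(t/\delta_l)\le-1/2$. Applying (12) at index $l$, and then (11), gives

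$$
\rho(t)\ge c-r_l/10+r_l/4-r_l/10>c .
$$

Hence there is $t^*$ with $\rho(t^*)=c$ and $[t^*-\delta_l,t^*+\delta_l]\subset I_l$.

*Step 3: flatness near $t^*$.* The finest oscillation of $F_j$ in coordinate $i$ has index $l$. The corresponding truncation of $\varphi_i$ has first derivative bounded by $1$ and second derivative bounded by $2\delta_l^{\alpha-1}$. Therefore

$$
\partial^2F_j/\partial u_i^2\le\kappa:=5\delta_l^{\alpha-1}.
$$

It follows that $\zeta(s)=\rho(t^*+s)-c-\kappa s^2/2$ is a minimum of concave functions, and so is concave.

Let $w=\theta^{-\beta}\delta_{j+1}$, so that $2\pi\delta_{j+1}\le w\le\delta_l$. We have $\zeta(0)=0$ and $\zeta(\pm w)\ge-(3r_j+\kappa w^2/2)$. Concavity then gives $|\zeta(s)|\le|s|(3r_j/w+\kappa w/2)$ for $|s|\le w$. Thus, for $|s|\le2\pi\delta_{j+1}$,

$$
\begin{aligned}
|\rho(t^*+s)-c|&\le2\pi\delta_{j+1}(3r_j/w+\kappa w)\\
&=2\pi\big(3\theta^{\beta-1-\alpha}+5\theta^{N(1-\alpha)-\beta}\big)r_{j+1}\le r_{j+1}/10 .
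\end{aligned}\tag{13}
$$

Let $t_{j+1}$ be a point of $2\pi\delta_{j+1}\mathbb Z$ nearest to $t^*$. Replace the side $I_l$ by $I_{j+1}$ to obtain $B_{j+1}$. The first part of (12) follows from (13). At a point attaining $\rho(t_{j+1})$, (11) and (13) give $F_{j+1}\le c+r_{j+1}/10-r_{j+1}/2<c$. This proves the second part.

*Step 4: the limit.* The boxes shrink to a point $\mathbf u^\infty$. Since $F_j\to F$ uniformly and $c-3r_j\le\min_{B_j}F_j\le c$, we have $F(\mathbf u^\infty)=c$.

Let $i=i(l)$, and let $\mathbf e_i$ be the $i$th coordinate vector. By Steps 2 and 3, both points $\mathbf u^\infty\pm(\delta_l/2)\mathbf e_i$ lie in $B_l$. On this box, (11) and (12) give $F\ge c-3r_l$. Since $F$ is differentiable and $r_l/\delta_l\to0$, letting $l\to\infty$ with $i(l)=i$ shows that $\partial_iF(\mathbf u^\infty)=0$. This holds for every $i$. □

**Theorem 9.** *Let $n,m,p,T\ge1$, with $mT\ge2$ and $0<\alpha<(mT-1)/(mT+1)$. There exist time-invariant data $f\in C^{1,\alpha}$ such that, for every $P$ in a neighborhood of zero in $C^2$ and every $x^0$ near zero, problem (1) with data $f+P$ has a feasible trajectory at which LICQ fails.*

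*Proof.* Apply Lemma 8 with $N=mT$. Let $\chi$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. Define

$$
g_1(x,u)=x_1+1+\sum_{k=0}^{T-1}\chi(x_1-k)\sum_{l=1}^m\varphi_{km+l}(u_l),\qquad h_1=g_1-T-c .
$$

Set all other components of $g$ to $0$, and all other components of $h$ to $-1$. The first state coordinate serves as a clock.

Consider the perturbed dynamics and constraints, with the double sum at stage $k$ replaced by $\sum_ly_{km+l}$. Here the $y_i\in[-\frac1{8N},\frac1{8N}]$ are independent variables, and $\mathbf u\in[-1,1]^N$. Write the first constraint at stage $T-1$ as $\Psi(\mathbf u,y)-c$.

For $P=0$ and $x^0=0$, we have $\Psi=\sum_iy_i$ and $|x_1^k-k|\le1/8$. Thus, for small $P$ and $x^0$, the function $\Psi$ satisfies the hypothesis of Lemma 8. Moreover, $|x_1^k-k|\le1/4$ for all $k$, and every other constraint is strictly satisfied.

When $y_i=\varphi_i(u_i)$, this recursion therefore agrees with the true one. Lemma 8 gives an input at which the first constraint at stage $T-1$ has value zero and gradient zero. The trajectory is feasible, and LICQ fails. □

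**Remark 10.** Theorem 9 covers all sufficiently small polynomial perturbations of any fixed degree, and the series (10) for small $\varepsilon$. It matches Theorem 4, which also concerns the whole feasible set. Unlike in Propositions 2 and 3, the degenerate trajectory is not claimed to be a minimizer.

## VII. Conclusion

For a fixed initial state, generic time-invariant $C^2$ problems satisfy LICQ at all feasible trajectories of all horizons. This supports the regularity assumption in [1], although constant shifts and obstacle deformations are insufficient to obtain it. For almost-everywhere LICQ on the feasible set, the critical Hölder exponent of the derivative is $(mT-1)/(mT+1)$. Lipschitz derivatives therefore suffice for every horizon, and no smaller exponent does.

We have not settled the case $\alpha=(mT-1)/(mT+1)$. It also remains open whether, for smooth nonlinear data, the degree of the perturbation can be bounded independently of the horizon.
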